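# Least Squares Bounds for Monotone Incentive Responses via Deleting One Action

Claude

*Autonomous unpublished manuscript*

## Abstract

Lopez et al. (2020) state that a monotonicity constraint lowers the least squares error for $K$ ordered actions from $\sigma^2/n$ to $\sigma^2\log K/(nK)$. For general monotone responses this is false, even up to a constant factor. The bound becomes correct when $\log K$ is replaced by a sum of harmonic numbers, one for each level of the response. We give a short proof of the corrected bound and show that it yields the announced rate whenever that rate holds uniformly in $n$. The key step computes the expected squared norm of the monotone fit to pure noise by centering the noise and deleting one coordinate. It needs no covering numbers, no formula for the estimator and no theorem on random walks.

## 1 Introduction

A larger discount should not make a customer less likely to buy. Lopez et al. (2020) build this ordering into a method for allocating incentives from logged data. Their main theoretical result, Proposition 3, measures the benefit when each of $K$ actions is observed $n$ times in Gaussian noise of variance $\sigma^2$. It asserts that, for every monotone response $f^*$, the least squares estimates $\hat f_m$ and $\hat f_c$, computed with and without the ordering, satisfy with high probability

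$$
\|\hat f_m-f^*\|_n^2\le\frac{\sigma^2\log K}{nK},
\qquad
\|\hat f_c-f^*\|_n^2\le\frac{\sigma^2}{n}. \tag{1}
$$

We read these inequalities up to universal constants, as their appendix does.

**The first inequality in (1) is false in the stated generality**, so we cannot prove it as printed. We prove instead a bound for every monotone response, and show that the responses for which it fails to give (1) are counterexamples to (1). Apart from the restriction of values to $[0,1]$, this corrected bound is due to Bellec (2018). Its difficulty lies in one identity: the monotone fit to $k$ noise variables has expected squared norm $H_k=1+\frac12+\dots+\frac1k$. Our contribution is a proof of this identity in a few lines from the definition of least squares.

Section 2 compares the existing proofs, and Section 3 recalls the basic facts about projections. Section 4 gives the model and the counterexample. Section 5 contains the whole proof of the bound, followed by its converse.

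## 2 Related Work

**Metric Entropy.** Lopez et al. (2020) count the monotone points of a grid, estimate an entropy integral and invoke a rate theorem from empirical process theory. We locate the error in the count in Section 4.

**Min-Max Formulas.** Zhang (2002) and Chatterjee, Guntuboyina, and Sen (2015) combine the min-max formula for isotonic regression with maximal inequalities. The latter obtain the bound $s\log(eK/s)$ for responses with $s$ levels, with an extra factor of 16. Recently, Shang (2026) determined the risk up to constants for every monotone signal and noise level.

**Statistical Dimension.** Bellec (2018) obtains the sharp constant by treating each level of the response separately and applying Gaussian concentration. We follow his reduction and include its proof. He takes the harmonic identity from Amelunxen et al. (2014), who use intrinsic volumes and reflection groups; see also Robertson, Wright, and Dykstra (1988). The identity also follows from Stein's lemma (Meyer and Woodroofe 2000) and the count of faces of a convex minorant (Sparre Andersen 1954). Sharpness of the reduction at low noise is known from Oymak and Hassibi (2016), and our converse is an instance of it.

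**Fluctuations of Random Walks.** The closest work, and the shortest earlier proof of the identity that we know, is that of Soloff, Guntuboyina, and Pitman (2019), which covers exchangeable noise. It rests on two cited theorems: the description of the fit by the greatest convex minorant, and Sparre Andersen's identity in law between the time of a walk's minimum and its time spent below zero. Our argument uses neither. Two of its ideas have precedents. The splitting by sign is a variational form of the fact that the nonnegative monotone fit is the positive part of the monotone fit (Németh and Németh 2012). Comparing $k$ steps with $k-1$ steps by symmetry is inspired by Dyson's proof of the formula for the expected maximum of a random walk (Kac 1954).

## 3 Background: Projections onto Convex Cones

Write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. The projection $p$ of $x$ onto a closed convex set satisfies $\langle x-p,u-p\rangle\le0$ for every $u$ in the set.

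Put $q_x(h)=2\langle x,h\rangle-|h|^2=|x|^2-|x-h|^2$. For a closed convex cone $T$, define

$$
G_T(x)=\max_{h\in T}q_x(h)=|x|^2-\operatorname{dist}(x,T)^2.
$$

The maximum is attained at the projection $\Pi_Tx$. Optimizing over the length of $h$ gives

$$
\sqrt{G_T(x)}=|\Pi_Tx|=\max_{h\in T,\ |h|\le1}\langle x,h\rangle,
$$

so $\sqrt{G_T}$ is 1-Lipschitz.

The only theorem we quote is Gaussian concentration (Boucheron, Lugosi, and Massart 2013, Theorem 5.6). If $z$ is a standard Gaussian vector and $F$ is 1-Lipschitz, then for all $t>0$,

$$
\mathbb P\big(F(z)\ge\mathbb EF(z)+\sqrt{2t}\big)\le e^{-t}. \tag{2}
$$

It serves only to pass from expectations to exponential tails.

## 4 Monotone Incentive Responses

Throughout, "increasing" allows ties, as in Lopez et al. (2020). Their class $\mathcal F_c$ consists of the functions $[0,1]\times\{1,\dots,K\}\to[0,1]$ that depend only on the action, and $\mathcal F_m$ consists of the increasing ones. Identifying a function with its $K$ values, we have

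$$
\mathcal F_c=[0,1]^K,\qquad
\mathcal F_m=\{f\in\mathcal F_c: f_1\le\dots\le f_K\},\qquad
\|f\|_n^2=|f|^2/K.
$$

**Assumption 1.** *Observation model.* For some $f^*\in\mathcal F_m$ and $\sigma>0$, we observe $r_{ij}=f^*_j+\sigma w_{ij}$ for $i\le n$ and $j\le K$, where the $w_{ij}$ are independent standard Gaussians.

The vector of average rewards is then

$$
\bar r=f^*+\tau z,\qquad \tau=\sigma/\sqrt n,\qquad z\sim\mathrm{Normal}(0,I_K).
$$

The sum $\sum_{i,j}(r_{ij}-f_j)^2$ differs from $n|\bar r-f|^2$ by a term free of $f$. Hence $\hat f_m$ and $\hat f_c$ are the projections of $\bar r$ onto $\mathcal F_m$ and $\mathcal F_c$.

**Example 1.** *A linear response violates (1).* Let $K>10$, $f^*_j=j/(K+1)$ and $n\ge16\sigma^2(K+1)^2\log K$. By a union bound, $\max_j|z_j|\le2\sqrt{\log K}$ with probability at least $1-2/K$. On this event each $\bar r_j$ is within $1/(2K+2)$ of $f_j^*$, so $\bar r\in\mathcal F_m$ and $\hat f_m=\bar r$. Chebyshev's inequality gives $|z|^2\ge K/2$ with probability at least $1-8/K$. Therefore, with probability at least $1-10/K$,

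$$
\|\hat f_m-f^*\|_n^2=\frac{\sigma^2|z|^2}{nK}\ge\frac{\sigma^2}{2n}.
$$

This exceeds the first bound in (1) by the unbounded factor $K/(2\log K)$.

The original proof covers a sup-norm ball around $f^*$ by a product of $K$ grids of $L$ points each, and counts $\binom{L+K}{K}$ increasing points. That count is a valid upper bound when the grids coincide. However, the $j$th grid is centered at $f^*_j$. If consecutive values of $f^*$ differ by more than twice the radius, all $L^K$ points are increasing.

A correct bound must therefore take account of ties. The level sets of $f\in\mathcal F_m$ are intervals $B_1,\dots,B_s$, of sizes $K_1,\dots,K_s$. Define

$$
D(f)=\sum_{b=1}^sH_{K_b}\le s\log\frac{eK}{s}.
$$

The inequality follows from $H_k\le\log(ek)$ and concavity of the logarithm.

## 5 Error Bounds via Deleting One Action

### 5.1 The monotone fit to pure noise

In any dimension, write $G$, $G_+$ and $G_-$ for $G_T$ when $T$ is the cone of increasing, nonnegative increasing and nonpositive increasing vectors, respectively.

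**Proposition 1.** *If $z_1,\dots,z_k$ are i.i.d. with mean zero and variance one, then $\mathbb EG(z_1,\dots,z_k)=H_k$.*

*Proof.* **Split by sign.** If $a\ge0$ and $b\le0$ are increasing, then so is $a+b$, and

$$
q_x(a+b)=q_x(a)+q_x(b)-2\langle a,b\rangle\ge q_x(a)+q_x(b).
$$

Every increasing $h$ is such a sum with equality: take $a=\max(h,0)$ and $b=\min(h,0)$. Thus $G=G_++G_-$.

**Delete a coordinate.** Let $k\ge2$ and $v=z-\bar z\mathbf 1$, where $\bar z$ is the average of $z_1,\dots,z_k$. Since $v$ sums to zero, replacing an increasing $a\ge0$ by $a-a_1\mathbf 1$ preserves $\langle v,a\rangle$ and does not increase $|a|$. So we may impose $a_1=0$ in the maximum defining $G_+(v)$, and likewise $b_k=0$ in the one defining $G_-(v)$. That is,

$$
G(v)=G_+(v_2,\dots,v_k)+G_-(v_1,\dots,v_{k-1}).
$$

By symmetry, $(v_2,\dots,v_k)$ has the same law as $v'=(v_1,\dots,v_{k-1})$. Hence

$$
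\mathbb EG(v)=\mathbb EG_+(v')+\mathbb EG_-(v')=\mathbb EG(v').
$$

**Sum.** The residual $R(x)=|x|^2-G(x)$ is the squared distance from $x$ to the increasing vectors, so it is unchanged by adding a constant to all coordinates. Therefore

$$
\mathbb ER(z_1,\dots,z_k)-\mathbb ER(z_1,\dots,z_{k-1})
=\mathbb ER(v)-\mathbb ER(v')
=\mathbb Ev_k^2=1-\frac1k.
$$

Since $R(z_1)=0$, we get $\mathbb ER(z_1,\dots,z_k)=k-H_k$, which is the claim. ∎

### 5.2 The prediction error

**Proposition 2.** *Under Assumption 1, let $D=D(f^*)$. Then*

$$
\mathbb E\|\hat f_m-f^*\|_n^2\le\frac{\sigma^2D}{nK},
\qquad
\mathbb E\|\hat f_c-f^*\|_n^2\le\frac{\sigma^2}{n}.
$$

*For every $t>0$, each of the following holds with probability at least $1-e^{-t}$:*

$$
\|\hat f_m-f^*\|_n^2\le\frac{\sigma^2}{nK}\big(\sqrt D+\sqrt{2t}\big)^2,
\qquad
\|\hat f_c-f^*\|_n^2\le\frac{\sigma^2}{nK}\big(\sqrt K+\sqrt{2t}\big)^2.
$$

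*Proof.* Put $h=(\hat f_m-f^*)/\tau$, so that the error equals $\sigma^2|h|^2/(nK)$. The projection inequality $\langle\bar r-\hat f_m,f^*-\hat f_m\rangle\le0$ reads $|h|^2\le\langle z,h\rangle$. Since $f^*$ is constant on each of its level sets $B_b$, the vector $h$ lies in the cone $T$ of vectors that are increasing on each $B_b$. Hence

$$
|h|^2\le q_z(h)\le G_T(z)=\sum_{b=1}^sG(z_{B_b}).
$$

Proposition 1 gives $\mathbb EG_T(z)=D$. For the tail, apply (2) to $\sqrt{G_T}$, whose mean is at most $\sqrt D$. For $\hat f_c$, use the same argument with $T=\mathbb R^K$ and $G_T(z)=|z|^2$. ∎

This completes the proof of the corrected theorem. To compare it with (1), let $K\ge3$ and $t=\log K$. If $f^*$ has $s$ levels, then with probability at least $1-1/K$,

$$
\|\hat f_m-f^*\|_n^2\le4(s+1)\frac{\sigma^2\log K}{nK}.
$$

Taking $t=\sqrt{\log K}$ and $K\to\infty$ gives (1) with leading constant $1+o(1)$: the first bound for constant responses, and the second for all responses.

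### 5.3 Sharpness for every response

The quantity $D(f^*)$ cannot be replaced by one of smaller order.

**Proposition 3.** *Under Assumption 1, fix $K$, $\sigma$ and $f^*$, and let $D=D(f^*)$. As $n\to\infty$, the rescaled risk $(nK/\sigma^2)\,\mathbb E\|\hat f_m-f^*\|_n^2$ converges to a limit in $[D/2,D]$. The limit is $D$ if $f^*$ avoids the values $0$ and $1$. Moreover, for every $t>0$,*

$$
\liminf_{n\to\infty}\ \mathbb P\left(\frac{\sqrt{nK}}{\sigma}\|\hat f_m-f^*\|_n\ge\sqrt{D/2}-2-\sqrt{2t}\right)\ge1-e^{-t}.
$$

*Proof.* The argument is given in Appendix A. ∎

Consider any sequence of responses indexed by $K$. By Propositions 2 and 3, the first bound in (1) holds up to a constant, with probability tending to one uniformly in $n$, **if and only if** $D(f^*)=O(\log K)$.

## 6 Discussion

The proof explains the logarithm directly. The $k$th action adds $1$ to the expected squared norm of the noise and $1-1/k$ to the expected residual, which leaves $1/k$ for the fit.

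Gaussianity enters Proposition 2 only through (2). For any i.i.d. noise with mean zero and variance one, the bounds in expectation still hold. Markov's inequality then gives error at most $\sigma^2D/(\delta nK)$ with probability at least $1-\delta$, without any appeal to concentration.

Monotonicity also helps responses without ties when the actions are numerous, though by less than (1) claims. Appendix B bounds the risk by $3\big(\sigma^2\log(eK)/(nK)\big)^{2/3}$ over all of $\mathcal F_m$. Finally, the counterexample does not affect the other propositions or the experiments of Lopez et al. (2020), none of which relies on (1).

## References

Amelunxen, D.; Lotz, M.; McCoy, M. B.; and Tropp, J. A. 2014. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference* 3(3):224–294.

Bellec, P. C. 2018. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Annals of Statistics* 46(2):745–780.

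Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chatterjee, S.; Guntuboyina, A.; and Sen, B. 2015. On risk bounds in isotonic and other shape restricted regression problems. *Annals of Statistics* 43(4):1774–1800.

Kac, M. 1954. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal* 21:501–509.

Lopez, R.; Li, C.; Yan, X.; Xiong, J.; Jordan, M. I.; Qi, Y.; and Song, L. 2020. Cost-effective incentive allocation via structured counterfactual inference. In *AAAI*. arXiv:1902.02495.

Meyer, M., and Woodroofe, M. 2000. On the degrees of freedom in shape-restricted regression. *Annals of Statistics* 28(4):1083–1104.

Németh, A. B., and Németh, S. Z. 2012. How to project onto the monotone nonnegative cone using pool adjacent violators type algorithms. arXiv:1201.2343.

Oymak, S., and Hassibi, B. 2016. Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics* 16(4):965–1029.

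Robertson, T.; Wright, F. T.; and Dykstra, R. L. 1988. *Order Restricted Statistical Inference*. Wiley.

Shang, Z. 2026. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959.

Soloff, J. A.; Guntuboyina, A.; and Pitman, J. 2019. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics* 13. arXiv:1812.04249.

Sparre Andersen, E. 1954. On the fluctuations of sums of random variables II. *Mathematica Scandinavica* 2:195–223.

Zhang, C.-H. 2002. Risk bounds in isotonic regression. *Annals of Statistics* 30(2):528–555.

## Appendix A: Proof of Proposition 3

The law of $z$ does not depend on $n$, so we may fix $z$ and let $\tau\to0$. Keep $h$ and $T$ from the proof of Proposition 2. Let $S\subseteq T$ be the cone of vectors that are also nonnegative where $f^*=0$ and nonpositive where $f^*=1$. Then $\mathcal F_m\subseteq f^*+S$.

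The point of $f^*+S$ nearest to $\bar r$ is $f^*+\tau\Pi_Sz$. This point is increasing on each level set of $f^*$. For small $\tau$ it also respects the strict inequalities between levels and lies in $[0,1]^K$, so it belongs to $\mathcal F_m$ and equals $\hat f_m$. Thus, for each $z$ and all sufficiently small $\tau$,

$$
|h|=X:=\sqrt{G_S(z)}.
$$

In particular, $\mathbb P(|h|=X)\to1$. Since $|h|\le|z|$, dominated convergence gives $\mathbb E|h|^2\to\mathbb EX^2$.

A level set $B_b$ contributes $G(z_{B_b})$ to $X^2$ if its value lies in $(0,1)$. It contributes $G_+(z_{B_b})$ if its value is $0$, and $G_-(z_{B_b})$ if its value is $1$. The map $(x_1,\dots,x_k)\mapsto(-x_k,\dots,-x_1)$ preserves the Gaussian law and exchanges $G_+$ with $G_-$. By Proposition 1, each of these two therefore has mean $H_k/2$ in dimension $k$. This proves the claims about the limit.

Applying (2) to $X$ and $-X$ gives $\operatorname{Var}X\le\int_0^\infty2e^{-y/2}\,dy=4$. Hence

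$$
\mathbb EX\ge\sqrt{\mathbb EX^2}-2\ge\sqrt{D/2}-2.
$$

The probability bound follows from (2) applied to $-X$. ∎

## Appendix B: Responses with Many Levels

Fix any $u\in\mathcal F_m$ and put $h=(\hat f_m-u)/\tau$. The projection inequality gives

$$
|\hat f_m-f^*|^2-|u-f^*|^2
=2\langle\hat f_m-f^*,\hat f_m-u\rangle-|\hat f_m-u|^2
\le\tau^2q_z(h).
$$

The vector $h$ is increasing on each level set of $u$. By the proof of Proposition 2, both bounds for $\hat f_m$ therefore hold with $D(u)$ in place of $D$ and with $\|u-f^*\|_n^2$ added to the right side. This is the oracle inequality of Bellec (2018), with the same constants.

Now let $\eta=\sigma^2\log(eK)/(nK)$. If $\eta\le1$, divide $[0,1]$ into $s=\lceil\eta^{-1/3}\rceil$ equal intervals, and obtain $u$ by rounding each value of $f^*$ to the midpoint of its interval. Then $\|u-f^*\|_n\le1/(2s)$ and $D(u)\le s\log(eK)$, so

$$
\mathbb E\|\hat f_m-f^*\|_n^2\le\frac1{4s^2}+s\eta\le3\eta^{2/3}.
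$$

If $\eta>1$, the same conclusion holds because the error never exceeds $1$. ∎
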